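# Estimation by the Nearest Neighbor Rule with a Learned Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $R^*$ be the Bayes risk for estimating $\theta$ from an observation $x\in\mathbb R^d$ under a loss $L$. Cover showed, for a distance fixed in advance and under continuity and moment assumptions, that the large sample risk $R$ of the nearest neighbor rule satisfies $R\le 2R^*$ for metric loss and $R=2R^*$ for squared-error loss. Here the distance is a norm chosen by an arbitrary procedure from the same $n$ samples, parameters included, among which the neighbor is sought.

Suppose that the eccentricity of the norm, a volume ratio, is at most $\kappa_n=o(n)$, that $L(\theta,\theta_0)$ is integrable, and that $(\log\kappa_n)\,E\max_{i\le n}L(\theta_i,\theta_0)=o(n)$. We show that both of Cover's conclusions hold, without continuity assumptions, if the norm is quadratic or if $x$ has a density. Under the same conditions with $n/k$ in place of $n$, the average of $k$ neighbors has squared-error risk $(1+1/k)R^*+o(1)$.

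For one neighbor and $d\ge2$, neither growth condition can be weakened. An example in the plane shows that the factor 2 can fail when the norm is arbitrary and the distribution is singular.

## I. Introduction

Let $(x,\theta),(x_1,\theta_1),\dots,(x_n,\theta_n)$ be independent copies of a random element of $\mathbb R^d\times\Theta$. The nearest neighbor (NN) rule estimates $\theta$ by the parameter of the sample closest to $x$. In practice the distance is often fitted to the samples themselves, as in the large margin method of Weinberger and Saul [8]. The identity of the nearest neighbor then depends on $\theta_1,\dots,\theta_n$, and its parameter is no longer a draw from the conditional distribution at its location. The analyses of Cover [1] and of Cover and Hart [2] depend on that property.

Much is known when the distance is fixed. Stone's cone argument [3] removes the continuity assumptions of [1] in $\mathbb R^d$, leaving only a moment condition. Pestov [4] characterized the complete separable metric spaces in which the factor 2 holds for every binary classification problem. Györfi, Pestov, Walk, and Weiss [5] studied unbounded responses in metric spaces.

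The distribution-free results known to us for random distances restrict how the distance is chosen. They concern scalings or well-conditioned matrices computed from the observations alone [3], [6, ch. 26], or uniformly equivalent norms independent of the samples among which neighbors are sought [7]. Pestov [4, Sec. 1] records the universal consistency of variable metric rules as an open question.

The purpose of this paper is to extend Cover's unconditional risk formulas to norms chosen from the entire training set. Nothing is assumed about the procedure making the choice, so it may even try to maximize the risk. The norm may also degenerate as $n$ grows. Theorems 1 and 2 give the formulas, for quadratic norms or for distributions with a density, under two conditions limiting the degeneration. For a fixed Euclidean norm and fixed $k$, these reduce to Stone's moment condition. Theorem 3 shows that both conditions are exact for one neighbor. Corollary 1 of Theorem 2 answers the question in [4] for quadratic norms of eccentricity $o(n/k)$, a bound which a vanishing ridge term enforces. Singular matrices, which an unregularized method may produce, are not covered.

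The main tool is a form of Stone's inequality that holds simultaneously over norms (Lemma 3). We borrow the cones from [3], the second sample from Vapnik and Chervonenkis [9], and the cutting of a space by random hyperplanes from Clarkson [10]. The comparison of $k$ neighbors with one neighbor in a subsample is familiar from work on bagging [11].

## II. Preliminaries

Throughout, $\Theta$ is a complete separable metric space, $\mu$ is the distribution of $x$, $P_x$ is the conditional distribution of $\theta$, and $S$ is the training set. The Bayes risk is $R^*=\inf_h EL(\theta,h(x))$, the infimum being over Borel estimators. We write $|\cdot|$ for the Euclidean norm and $C$ for constants depending only on $d$.

Rescaling a norm $N$ does not change its neighbors, so we normalize it by $\min_{|z|=1}N(z)=1$.

*Definition 1:* The *eccentricity* of $N$ is
$$\kappa(N)=\frac{\operatorname{vol}\{z:|z|\le1\}}{\operatorname{vol}\{z:N(z)\le1\}}\ge 1.$$
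The set of norms of eccentricity at most $\kappa$ is denoted by $\mathcal N(\kappa)$.

A *quadratic* norm is one of the form $(z^TQz)^{1/2}$ with $Q$ positive definite. Its eccentricity is $(\det Q/\lambda_{\min}(Q)^d)^{1/2}$.

*Definition 2:* Given numbers $\kappa_n\ge1$, a *selection rule* is a sequence of random norms $N_n\in\mathcal N(\kappa_n)$ such that $(S,N_n)$ is independent of $(x,\theta)$. We are in the *regular case* if all the $N_n$ are quadratic or if $\mu$ has a density.

Let $I_N(x)$ be the set of indices of the $k=k_n$ samples nearest to $x$ in the norm $N$. The sequence $k_n$ is nonrandom, and ties go to the lower index, as in [1]. Let $R_n$ be the expected loss of the estimate based on $I_{N_n}(x)$. Norms are regarded as continuous functions on the unit sphere. Suprema of Borel functions over Borel sets of norms are then universally measurable, which suffices below.

For a nonnegative Borel function $g$, put
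$$b_g(m)=\frac1m\,E\max_{i\le m}g(x_i,\theta_i).$$
Fix $\theta_0\in\Theta$, and write $b=b_g$ when $g=L(\theta,\theta_0)$. Our two conditions are
$$k_n\kappa_n/n\to0 \tag{1}$$
and
$$EL(\theta,\theta_0)<\infty,\qquad b(\lceil n/k_n\rceil)\log\kappa_n\to0. \tag{2}$$

*Remarks:* Since $b_g(m)\le m^{-1/2}+E[g;\,g>m^{1/2}]$, integrability gives $b(m)\to0$. Thus, given (1), condition (2) is just integrability when $\kappa_n$ is bounded. If $L(\theta,\theta_0)\log^+L(\theta,\theta_0)$ is integrable, then $b(m)\log m\to0$, and (2) follows from (1).

**Lemma 1:** Put $\lambda=3\sqrt d$. The set $\mathcal N(\kappa)$ is covered by $H\le(C\kappa)^{d^2}$ nonempty classes
$$\mathcal N_B=\{N\in\mathcal N(\kappa): |Bz|\le N(z)\le\lambda|Bz|\text{ for all }z\},$$
where $B$ is an invertible matrix. For each $B$, the set $\mathbb R^d\setminus\{0\}$ splits into $\gamma=\gamma(d)$ Borel cones such that, for $y,z$ in the same cone and all $N\in\mathcal N_B$,
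$$|By|\le|Bz|\quad\text{implies}\quad N(z-y)<N(z). \tag{3}$$

*Proof of Lemma 1:* If $\max_{|z|=1}N(z)=a$, the unit ball of $N$ lies both in the Euclidean unit ball and in a slab of width $2/a$. Hence $a\le C\kappa$. John's theorem [12] provides a matrix $A$ with $|Az|\le N(z)\le\sqrt d\,|Az|$. Therefore
$$d^{-1/2}|z|\le|Az|\le C\kappa|z|.$$
Round the entries of $A$ to the nearest multiples of $d^{-3/2}$. The resulting matrix $A'$ satisfies $\frac12|Az|\le|A'z|\le\frac32|Az|$ and has at most $(C\kappa)^{d^2}$ possible values. Take $B=\frac23A'$.

Split the unit sphere into $\gamma$ Borel sets of diameter less than $1/\lambda$, and classify $z$ according to $Bz/|Bz|$. If $y,z$ lie in the same cone and $t=|By|/|Bz|\le1$, then
$$N(y-tz)\le\lambda|By-tBz|<|By|\le tN(z).$$
Thus $N(z-y)\le(1-t)N(z)+N(tz-y)<N(z)$. ∎

**Lemma 2:** In each of finitely many disjoint pairs of objects, let an independent fair coin make one a training object and the other a test object. Suppose that $H$ systems, each consisting of at most $J$ ordered lists of objects, are fixed before the tosses. Call a test object *exposed* in a system if it occurs in one of its lists with no training object before it. Then
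$$E\max_{\text{systems}}\#\{\text{exposed objects}\}\le3J+3\log H. \tag{4}$$

*Proof of Lemma 2:* Read the lists of one system in turn, stopping each at its first training object. Toss the coin of a pair when one of its members is first met. Call the toss a head if that member becomes a test object, and a tail otherwise.

Each tail ends a list. The number $Z$ of heads is therefore at most the number of heads before the $J$th tail in a sequence of fair tosses, which gives $E(3/2)^Z\le2^J$. Every exposed object is read, and each pair has only one test object, so at most $Z+J$ objects are exposed. By Jensen's inequality, the expected maximum of $Z$ over the systems is at most $(J\log2+\log H)/\log(3/2)$. This proves (4). ∎

**Lemma 3:** Let $N_n$ be any selection rule, and write $I=I_{N_n}(x)$. For every integrable Borel $g\ge0$,
$$E\frac1k\sum_{i\in I}g(x_i,\theta_i)\le C\big[Eg(x,\theta)+b_g(\lceil n/k\rceil)\log\kappa_n\big]. \tag{5}$$
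If (1) holds, then for every $\delta>0$,
$$E\frac1k\#\{i\in I:N_n(x-x_i)>\delta\}\to0, \tag{6}$$
and for every bounded Borel function $f$ with values in a separable Hilbert space,
$$E\frac1k\sum_{i\in I}\|f(x_i)-f(x)\|\to0. \tag{7}$$

*Proof of Lemma 3:* We first reduce to one neighbor. Independently draw a uniformly random subset of $m=\lceil n/(2k)\rceil$ indices. A given member of $I$ is the nearest member of this subset with probability at least
$$\frac mn\left(1-\frac{(k-1)(m-1)}{n-1}\right)\ge\frac1{4k},$$
the case $n=1$ being trivial. Thus any nonnegative quantity averaged over $I$ is at most four times its expected value at the nearest neighbor in the subset.

Next replace $N_n$ by a supremum over $\mathcal N(\kappa_n)$, taken outside the integral over $x$. Replace that integral by an average over $m$ independent test samples $(\tilde x_j,\tilde\theta_j)$. By Jensen's inequality this can only increase the expected supremum. The left side of (5) is consequently at most
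$$\frac4m\,E\sup_N\sum_{j=1}^m g(x_{i(N,j)},\theta_{i(N,j)}), \tag{8}$$
where $i(N,j)$ indexes the nearest neighbor of $\tilde x_j$ among $m$ independent training samples. We generate the two samples by first drawing $m$ pairs of objects and then tossing coins as in Lemma 2.

Suppose that $\tilde x_j$ coincides with a training observation. Its neighbor then does not depend on $N$, and given all the observations, the neighbor's parameter has distribution $P_{\tilde x_j}$. Such terms contribute at most $4Eg$ to (8).

For the other terms, write $g=\int_0^\infty\mathbf 1(g>s)\,ds$. Fix $s$, and let $M_s$ be the number of the $2m$ objects with $g>s$. For each $B$, form a system of $\gamma M_s$ lists as follows. Given an object with $g>s$, located at $a$, and a cone $\Gamma$, list the objects located in $a+\Gamma$ in increasing order of $|B(\cdot-a)|$.

If $N\in\mathcal N_B$ and a test object at $z\ne a$ has the object at $a$ as its nearest neighbor, then by (3) no training object precedes it in its list. Given the objects, Lemma 2 therefore bounds the expected supremum at level $s$ by
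$$3\gamma M_s+3\,\mathbf 1(M_s>0)\log H.$$
Integrating over $s$ and taking expectations, these terms contribute at most
$$24\gamma\,Eg+24\,b_g(m)\log H$$
to (8). Since $b_g(m)\le Eg$ and $b_g(m)\le2b_g(\lceil n/k\rceil)$, we obtain (5).

For (6), fix $a>0$ and a member $N_B$ of each class. Put $\delta'=\delta/(2\lambda)$. By comparison of volumes, a maximal subset of $\{|z|\le a\}$ with mutual $N_B$-distances greater than $\delta'$ has at most $(1+2a/\delta')^d\kappa_n$ points. Hence this ball splits into at most that many cells, each of diameter at most $\delta$ in every norm of $\mathcal N_B$.

Make a list of the objects in each cell. A test object in the ball whose neighbor is farther than $\delta$ is exposed. The same reduction and Lemma 2 bound the left side of (6) by
$$4P(|x|>a)+C(1+2a/\delta')^d\kappa_n/m.$$
Let $n\to\infty$ and then $a\to\infty$.

For (7), choose a bounded uniformly continuous $f_0$ with $E\|f(x)-f_0(x)\|\le\epsilon$. Since $|z|\le N_n(z)$, (6) gives (7) for $f_0$. Apply (5) to the bounded function $g=\|f-f_0\|$, for which the last term tends to zero by (1). The upper limit in (7) is then at most $(C+1)\epsilon$. ∎

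## III. Bounded Loss Functions

Lemma 3 controls where the neighbors lie. We must also show that the choice of norm cannot exploit the noise in their parameters. In the regular case, let $\mathcal M_n$ be all of $\mathcal N(\kappa_n)$ if $\mu$ has a density, and the set of its quadratic members otherwise.

**Lemma 4:** Assume (1). For large $n$, the set $\mathcal M_n$ is covered by at most $n^C$ nonrandom Borel subsets $\mathcal C$, each with a fixed member $N_{\mathcal C}$, such that
$$\max_{\mathcal C}\;E\sup_{N\in\mathcal C}\frac1k\,\#\big(I_N(x)\setminus I_{N_{\mathcal C}}(x)\big)\to0. \tag{9}$$

*Proof of Lemma 4:* Consider first quadratic norms. Their matrices lie in a bounded cube in a space of dimension $q=d(d+1)/2$. The comparison of $x_1$ with $x_2$ is decided by the sign of the random linear form
$$h(Q)=(x-x_1)^TQ(x-x_1)-(x-x_2)^TQ(x-x_2).$$
Say that a form *crosses* a simplex if it is positive at one vertex and negative at another. A form which does not cross a simplex has constant sign, possibly zero, on its relative interior.

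The set of forms crossing a simplex is a Boolean combination of at most $2(q+1)$ half-spaces. These sets therefore form a Vapnik–Chervonenkis class. For such a class, the largest difference between probabilities and their frequencies in $l$ independent draws has expectation $O(\sqrt{(\log l)/l})$ [9]. For large $n$ we may thus fix $n^7$ forms such that any simplex crossed by none of them is crossed by $h$ with probability at most $n^{-3}$.

The kernels of the nonzero fixed forms cut the cube into closed polytopes having polynomially many vertices in all. By Carathéodory's theorem, each point of the cube lies in the relative interior of a simplex spanned by at most $q+1$ vertices of one polytope. There are polynomially many such simplices, and no fixed form crosses any of them.

Take for the sets $\mathcal C$ the nonempty intersections of $\mathcal M_n$ with these relative interiors. For each $\mathcal C$, with probability at least $1-n^2n^{-3}$, every comparison between two samples has the same outcome throughout $\mathcal C$. This proves (9).

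Now let $\mu$ have a density $f$. By the Arzelà–Ascoli theorem, the norms between $|\cdot|$ and $\lambda|\cdot|$ split into a finite number $c(\delta)$ of Borel sets, within each of which any two norms differ by a factor of at most $1+\delta$. Apply this to $N\circ B^{-1}$ for $N\in\mathcal N_B$, with $\delta=\delta_n\to0$ so slowly that $c(\delta_n)\le n$. This gives at most $nH$ sets $\mathcal C$.

It suffices to prove (9) along an arbitrary sequence of these sets. Let $t$ be the $N_{\mathcal C}$-distance from $x$ to its $k$th neighbor in that norm, and put $t'=(1+\delta_n)^2t$. For $N\in\mathcal C$, every sample indexed by $I_N(x)$ lies within $N_{\mathcal C}$-distance $t'$ of $x$. The supremum in (9) is therefore at most $\min(1,Y/k)$, where $Y$ counts the samples outside $I_{N_{\mathcal C}}(x)$ within that distance.

The function $F(s)=\mu\{y:N_{\mathcal C}(y-x)\le s\}$ is continuous, so $EF(t)=k/(n+1)$. Given $x$ and $t$, the count $Y$ is binomial, and
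$$E[Y/k\mid x,t]\le\frac{nF(t)}k\cdot\frac{F(t')/F(t)-1}{1-F(t)}.$$
The first factor is bounded in probability, and $F(t)\to0$ in probability. It remains to show that $F(t')/F(t)\to1$ in probability.

Let $\bar f_s(x)$ be the Lebesgue average of $f$ over the $N_{\mathcal C}$-ball of radius $s$ about $x$. Write $f=f_0+f_1$, where $f_0$ is continuous with compact support and $\|f_1\|_1$ is small. Then
$$\sup_{s\le\eta}|\bar f_s-f|\le\omega(\eta)+f_1^*+|f_1|,$$
where $\omega$ is the Euclidean modulus of continuity of $f_0$ and $f_1^*$ is the maximal function for these balls. The Hardy–Littlewood inequality
$$\operatorname{vol}\{f_1^*>\epsilon\}\le3^d\|f_1\|_1/\epsilon$$
holds for the balls of any one norm. Hence $\sup_{s\le\eta}|\bar f_s-f|\to0$ as $\eta\to0$ in Lebesgue measure, and so in $\mu$-measure, uniformly over the nonrandom norms $N_{\mathcal C}$.

Applying (6) with $2k$ neighbors shows that $t\to0$ in probability. Since $f(x)>0$ with probability 1,
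$$F(t')/F(t)=(1+\delta_n)^{2d}\,\bar f_{t'}(x)/\bar f_t(x)\to1$$
in probability. ∎

We treat two bounded problems together.

(i) The number of neighbors is $k=1$, and $L$ is nonnegative, bounded, and Lipschitz on $\Theta\times\Theta$. Put $r_k(x)=\iint L\,dP_x\,dP_x$.

(ii) The parameter lies in a ball of a separable Hilbert space, the loss is squared error, and the estimate is the average of the $k$ neighbors' parameters. Put $r_k(x)=(1+1/k)\sigma^2(x)$, where $\mu_1(x)=E[\theta\mid x]$ and $\sigma^2(x)=E[\|\theta-\mu_1(x)\|^2\mid x]$.

In both problems there is a constant $M$ bounding the loss and $r_k$, such that changing $j$ of the $k$ parameters changes the loss by at most $Mj/k$.

**Lemma 5:** In problems (i) and (ii), under (1) and in the regular case,
$$R_n-Er_k(x)\to0. \tag{10}$$

*Proof of Lemma 5:* We begin with an arbitrary *nonrandom* sequence of norms in $\mathcal N(\kappa_n)$, and show that
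$$E\big|E[\text{loss}\mid x,x_1,\dots,x_n]-r_k(x)\big|\to0. \tag{11}$$
In problem (ii) the conditional risk is, as in [1],
$$\sigma^2(x)+\Big\|\mu_1(x)-\frac1k\sum_{i\in I}\mu_1(x_i)\Big\|^2+\frac1{k^2}\sum_{i\in I}\sigma^2(x_i),$$
so (7) gives (11).

In problem (i), split $\Theta$ into countably many Borel sets $\Theta_j$ on which every function $L(\theta,\cdot)$ varies by at most $\epsilon$. If $x'$ is the neighbor, the absolute value in (11) is at most
$$2\epsilon+M\sum_j\big(P_x(\Theta_j)-P_{x'}(\Theta_j)\big)_+.$$
The $j$th term of the sum has expectation at most $P(\theta\in\Theta_j)$, and this expectation tends to zero by (7). Dominated convergence proves (11). Since the sequence was arbitrary, (11) is uniform over nonrandom norms.

Now return to the selection rule. Let $\mathcal A$ be the set of atoms of $\mu$. If at least $k$ training observations equal $x$, the neighbors do not depend on the norm. Since $k/n\to0$, the probability that $x\in\mathcal A$ and this fails tends to zero. By (11) for the Euclidean norm, the atoms therefore contribute $E[r_k(x);x\in\mathcal A]+o(1)$ to $R_n$.

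For the remaining part, put
$$\Lambda(S,N)=E[\text{loss under }N;\ x\notin\mathcal A\mid S],\qquad \ell_n=E[r_k(x);\,x\notin\mathcal A].$$
As these quantities are bounded, it suffices to prove that
$$\sup_{N\in\mathcal M_n}|\Lambda(S,N)-\ell_n|\to0\quad\text{with probability 1}. \tag{12}$$

Let $u=n^{-3/4}$. For each $i$, each $B$, and each cone $\Gamma$ with $\mu(x_i+\Gamma)>ku$, take the least $s$ for which the sector
$$\{y\in x_i+\Gamma:|B(y-x_i)|\le s\}$$
has probability at least $ku$. Let $G$ be the event that each of these sectors contains at least $k$ training observations. The binomial Chernoff bound, applied given $x_i$, yields
$$P(G^c)\le nH\gamma\exp(-n^{1/4}/16) \tag{13}$$
for large $n$.

On $G$, a point $y\in x_i+\Gamma$ with $|B(y-x_i)|\ge s$ has, by (3), at least $k$ samples strictly closer than $x_i$ in every norm of $\mathcal N_B$. The rest of the cone has probability at most $ku$. Thus, for all $i$ and all $N\in\mathcal N(\kappa_n)$,
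$$\mu\{y\notin\mathcal A:i\in I_N(y)\}\le\gamma ku. \tag{14}$$

Let $S,S'\in G$ differ only on an index set $T$, and let $I,I'$ be their neighbor sets at a point $y$ under the same norm. Both $I\setminus T$ and $I'\setminus T$ are initial segments of one ordering of the unchanged samples. They therefore share at least $k-\#(I\cap T)-\#(I'\cap T)$ members. By (14),
$$|\Lambda(S,N)-\Lambda(S',N)|\le2M\gamma u\,\#T. \tag{15}$$

Fix a set $\mathcal C$ from Lemma 4, and put $\Phi(S)=\sup_{N\in\mathcal C}\Lambda(S,N)$. This function also satisfies (15). By (9) and (11), $E\Phi-\ell_n\to0$ uniformly in $\mathcal C$. For $\epsilon>0$, consider
$$G_1=G\cap\{\Phi\le\ell_n+\epsilon\},\qquad G_2=G\cap\{\Phi\ge\ell_n+2\epsilon\}.$$
Markov's inequality and (13) give $P(G_1)\ge\epsilon/(4M+4\epsilon)$ for large $n$. By (15), the Hamming distance between $G_1$ and $G_2$ is at least $\epsilon n^{3/4}/(2M\gamma)$.

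Two sets at Hamming distance $v$ in a product of $n$ probability spaces have probabilities whose product is at most $e^{-v^2/n}$ [13]. Hence $P(G_2)\le e^{-c\sqrt n}$ for large $n$, with $c>0$ independent of $\mathcal C$. The same argument applied to $M-\Lambda$ controls the infimum over $\mathcal C$. Summing over the polynomially many sets $\mathcal C$, and using (13) and the Borel–Cantelli lemma, proves (12). ∎

## IV. Metric Loss Function

Let $L$ be the metric of $\Theta$, and let $k=1$. Denote the nearest sample by $(x',\theta')$. Let $\tilde\theta$ be a conditionally independent copy of $\theta$ given $x$.

**Theorem 1:** Assume (1) and (2). In the regular case, for every selection rule, $R_n$ converges to $R=EL(\theta,\tilde\theta)$, and
$$R^*\le R\le2R^*. \tag{16}$$

*Proof of Theorem 1:* Put $L_a=\min(L,2a)$ and $g_a(\theta)=(L(\theta,\theta_0)-a)_+$. The triangle inequality gives
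$$0\le L(\theta,\theta')-L_a(\theta,\theta')\le g_a(\theta)+g_a(\theta').$$
Since $b_{g_a}\le b$, it follows from (5) and (2) that $\limsup_n Eg_a(\theta')\le CEg_a(\theta)$. This bound tends to zero as $a\to\infty$. For fixed $a$, Lemma 5 gives $EL_a(\theta,\theta')\to EL_a(\theta,\tilde\theta)$. Letting $a\to\infty$ proves $R_n\to R$.

The bounds now follow by Cover's argument. For any estimator $h$,
$$R\le EL(\theta,h(x))+EL(h(x),\tilde\theta)=2EL(\theta,h(x)).$$
Also $R\ge R^*$, because $\tilde\theta$ is a randomized estimator based on $x$. ∎

Outside the regular case, Lemma 3 still gives a constant factor.

**Corollary 1 of Lemma 3:** For metric loss and $k=1$, assume (1) and (2). Then every selection rule satisfies $\limsup R_n\le CR^*$, whether or not $\mu$ has a density.

*Proof of Corollary 1:* By separability and integrability, there is an estimator $h$ with finitely many values and risk at most $R^*+\epsilon$. We have
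$$L(\theta,\theta')\le L(\theta,h(x))+L(h(x),h(x'))+L(h(x'),\theta').$$
The middle term has expectation tending to zero, by (7) applied to the indicators of the level sets of $h$. The function $g=L(h(x),\theta)$ exceeds $L(\theta,\theta_0)$ by at most a constant. By (5), (1), and (2), the expectation of the last term has upper limit at most $C(R^*+\epsilon)$. ∎

## V. Squared-Error Loss Function

Let $\Theta$ be a separable Hilbert space, let $L(\theta_1,\theta_2)=\|\theta_1-\theta_2\|^2$, and take $\theta_0=0$. Then $R^*=E\sigma^2(x)$. The estimate is
$$\bar\theta_n=\frac1{k_n}\sum_{i\in I_{N_n}(x)}\theta_i.$$

**Theorem 2:** Assume (1) and (2). In the regular case, for every selection rule,
$$R_n-(1+1/k_n)R^*\to0. \tag{17}$$
In particular, $R_n\to2R^*$ for one neighbor.

*Proof of Theorem 2:* Replace every parameter $\theta$ by $\theta\mathbf 1(\|\theta\|\le a)$, keeping the norms $N_n$ as they were. These norms are still a selection rule in the sense of Definition 2. Denote the new risks by $R_{n,a}$ and $R_a^*$. Lemma 5 gives
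$$R_{n,a}-(1+1/k_n)R_a^*\to0.$$

Put $g_a(\theta)=\|\theta\|^2\mathbf 1(\|\theta\|>a)$. By the inequalities of Minkowski and Jensen,
$$\big|R_n^{1/2}-R_{n,a}^{1/2}\big|\le(Eg_a)^{1/2}+\Big(E\frac1k\sum_{i\in I}g_a(\theta_i)\Big)^{1/2}.$$
By (5) and (2), the upper limit of the right side is at most $C(Eg_a)^{1/2}$. Since conditional expectation is an orthogonal projection, we also have
$$|(R^*)^{1/2}-(R_a^*)^{1/2}|\le(Eg_a)^{1/2}.$$
Letting $a\to\infty$ proves (17). ∎

**Corollary 1 of Theorem 2:** Suppose that $k_n\to\infty$ and $k_n\kappa_n/n\to0$. For every selection rule with quadratic norms, and every classification problem in $\mathbb R^d$ with finitely many classes, the error probability of the $k_n$ NN plurality vote tends to the Bayes error. The same holds for arbitrary norms if $x$ has a density.

*Proof of Corollary 1:* Code the classes by orthonormal vectors. They are bounded, so (2) holds, and Theorem 2 gives
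$$E\|\bar\theta_n-\mu_1(x)\|^2=R_n-R^*\to0.$$
The vote selects a largest coordinate of $\bar\theta_n$, so its excess error is at most $2E\|\bar\theta_n-\mu_1(x)\|$. ∎

*Remarks:* Let any method produce a nonzero positive semidefinite matrix $Q_n$ from the training set, scaled to have largest eigenvalue 1. After $\epsilon_n$ times the identity is added, the eccentricity is at most $(1+1/\epsilon_n)^{(d-1)/2}$. The resulting classifier is thus universally consistent whenever $k_n\to\infty$, $\epsilon_n\to0$, and $k_n\epsilon_n^{-(d-1)/2}=o(n)$. No samples need be set aside for learning the matrix.

## VI. Necessity of the Conditions

**Theorem 3:** Let $k=1$ and $d\ge2$.

(a) If (1) fails, there is a distribution with $x$ uniform on the unit cube, $\theta$ bounded and real, and $R^*=0$, together with nonrandom quadratic norms in $\mathcal N(\kappa_n)$, for which $\limsup R_n>0$. This holds for both absolute-error and squared-error loss.

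(b) Let the loss be metric or squared error. Let $\theta$ have any distribution with $EL(\theta,\theta_0)<\infty$, and suppose that (1) holds but (2) fails. If $x$ is uniform on the unit cube and independent of $\theta$, some selection rule with quadratic norms has $\limsup R_n>EL(\theta,\tilde\theta)$. For squared error this says that $\limsup R_n>2R^*$.

(c) For $d=2$, there is a distribution with $\theta\in\{0,1\}$, and a selection rule with $\kappa_n\to1$, for which $\limsup R_n>2.01R^*$ under both absolute-error and squared-error loss.

*Proof of Theorem 3(a):* Along a subsequence, $\kappa_n\ge cn\ge1$ for some $c>0$. Let $\theta$ be the second coordinate of $x$, and on this subsequence use
$$N(z)^2=(cnz_1)^2+z_2^2+\cdots+z_d^2,$$
which has eccentricity $cn$.

With probability at least $1-1/e$, some sample is within $1/n$ of $x$ in the first coordinate. The nearest neighbor then has distance at most $T=c+\sqrt d$, so it is within $T/(cn)$ in that coordinate. The probability that any sample is this close in the first coordinate and within $\eta$ in the second is at most $4T\eta/c$. For $\eta=c/(16T)$, we conclude that
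$$P(|\theta-\theta'|>\eta)\ge1-1/e-1/4>0.\qquad∎$$

*Proof of Theorem 3(b):* The rule will enlarge the region served by the most extreme parameter. Pass to a subsequence on which $b(n)\log\kappa_n\ge a>0$. Since $b(n)\to0$, we have $\kappa_n\to\infty$ there. Put
$$K=\kappa_n^{1/2},\qquad J=\lfloor K^{1/4}\rfloor,\qquad t=\tfrac18\log K.$$
Take unit vectors $u_1,\dots,u_J$ at angles $\pi j/J$ in a fixed plane, and define
$$N^{(j)}(z)^2=|z|^2+(K^2-1)\langle z,u_j\rangle^2.$$
Each of these norms has eccentricity $K$.

Choose $s$ so that the ellipsoids $V_j=\{N^{(j)}\le s\}$ have volume $t/n$. Then $s^d=CKt/n\to0$. The set $V_j$ lies in the Euclidean ball of radius $s$ and in the slab $|\langle z,u_j\rangle|\le s/K$. Hence, for $j\ne l$,
$$\operatorname{vol}(V_j\cap V_l)\le CJs^d/K^2=o(1/n).$$

Let $i$ be the first index maximizing $L(\theta_i,\theta_0)$. It is independent of the observations. Condition on the parameters and on a location $x_i\in[1/4,3/4]^d$. Each set $x_i+V_j$ contains no other sample with probability $(1+o(1))e^{-t}$. Any two of these sets are both free of other samples with probability $(1+o(1))e^{-2t}$, uniformly in the pair. Since $Je^{-t}\to\infty$, Chebyshev's inequality shows that at least one is free with probability tending to 1.

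Select the corresponding norm when this happens, and the Euclidean norm in all other cases. Every point of $x_i+\frac12V_j$ then has $x_i$ as its nearest neighbor. Thus, given all the parameters, the neighbor of $x$ is $x_i$ with probability at least $c(\log\kappa_n)/n$, where $c>0$ depends only on $d$.

For either loss, $L(\theta,\theta_i)\ge\frac12L(\theta_i,\theta_0)-L(\theta,\theta_0)$. For every fixed $M$, therefore,
$$E\big(L(\theta,\theta')-M\big)_+\ge\frac{c\log\kappa_n}{n}\Big(\frac{n\,b(n)}2-EL(\theta,\theta_0)-M\Big)\ge\frac{ca}2-o(1). \tag{18}$$
Lemma 5 applies to the bounded Lipschitz loss $\min(L,M)$. Adding its limiting risk to (18) and letting $M\to\infty$ gives
$$\limsup R_n\ge EL(\theta,\tilde\theta)+ca/2.\qquad∎$$

*Remarks:* Suppose that $\theta$ is real, with $P(\theta^2>s)\sim s^{-1}(\log s)^{-3/2}$. Its variance is finite, so a fixed Euclidean norm gives $R_n\to2R^*$ for squared error. However, $b(n)$ is at least a constant times $(\log n)^{-1/2}$. With $\kappa_n=\sqrt n$, the first inequality of (18) gives $R_n\to\infty$.

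*Proof of Theorem 3(c):* Start from one point in the plane. Given the $n=3^j$ points of level $j$, replace each by the vertices of an equilateral triangle of side $s_j$ centered there. Orient the triangles so that the $3n$ side directions differ from one another and from the directions of the lines joining points of level $j$. Let $\mu$ be the limit of the uniform distributions on the levels. For a given $j$, call the part of the support descending from a point of level $j$ a *group*, and its three parts at the next level its *corners*.

Let $\alpha_j>0$ be the least angle between a side direction and any other of the directions just named. Choose $0<\eta_j\le2^{-j}$ with $(1+\eta_j)\cos(\alpha_j/2)\le1$. For a set $U$ of unit vectors along sides, with at most one from each triangle, define
$$N_U(z)=\max\Big(|z|,\ (1+\eta_j)\max_{u\in U}|\langle u,z\rangle|\Big).$$
This norm has eccentricity at most $(1+\eta_j)^2$. It agrees with $|z|$ unless $z$ is within angle $\alpha_j/2$ of a selected direction.

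Choose the $s_j$ successively, each after $\alpha_j$ and $\eta_j$, and decreasing so rapidly that the following hold for every $U$.

1. Distances between points of different groups are Euclidean.
2. Distances within a corner are less than distances between corners of a group, and these are less than distances between groups.
3. If side $ab$ of a triangle $abc$ is selected, each point of corner $a$ is closer to every point of corner $c$ than to any point of corner $b$.

This is possible because the requirements hold once $s_j$ is small enough and $\sum_{l>j}s_l$ is small enough compared with $\eta_js_j$.

Let $\theta$ be independent of $x$, with $P(\theta=1)=p=1/100$. At sample size $n=3^j$, call a group *special* if its corners contain zero, one, and one training observations. Whenever the two parameters in a special group differ, select the side joining the empty corner to the corner with parameter 0. This defines $U$. At other sample sizes use the Euclidean norm.

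Condition on all the observations. If $x$ lies in the empty corner of a special group, $\theta'$ is the larger of two independent parameters and has mean $p+p(1-p)$. In each of the other cases its mean is $p$:

- In an empty group, the neighbor is the Euclidean one.
- In an occupied corner of a special group, the neighbor is the sample in that corner.
- In a nonempty group which is not special, the neighbor belongs to that group, whose parameters are independent of $U$.

The probability that $x$ lies in the empty corner of a special group is
$$n(n-1)(3n)^{-2}(1-1/n)^{n-2}\to1/(9e).$$
For either loss, along $n=3^j$,
$$R_n=p+(1-2p)E\theta'\ \to\ p+(1-2p)\Big(p+\frac{p(1-p)}{9e}\Big)>2.01\,p.$$
Since $R^*\le p$, the assertion follows. ∎

## VII. Conclusions

Cover's unconditional risk formulas in $\mathbb R^d$ remain valid when the norm is chosen from the training set, provided that (1) and (2) hold and that the norm is quadratic or the observation has a density. Under these assumptions,

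$$\lim R_n\le2R^*\quad\text{for metric loss and one neighbor,}$$
$$\lim R_n=2R^*\quad\text{for squared-error loss and one neighbor,}$$
$$R_n=(1+1/k_n)R^*+o(1)\quad\text{for squared-error loss and }k_n\text{ neighbors.}$$

For one neighbor and $d\ge2$, each assumption excludes a distinct failure. Without (1), the neighbor need not approach the observation. Without (2), the norm can give too much weight to a single extreme parameter. With arbitrary norms and a singular distribution, it can settle near ties according to the parameters. In this last case the factor 2 can fail, although for metric loss a factor depending only on the dimension remains.
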